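# Optimal Bounded Regret for Finite-Armed Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Munos showed that a structured bandit admits finite regret when knowing the mean of the best arm to accuracy $\varepsilon$ proves that this arm is best. We determine the size of this regret. A single algorithm, given neither $\varepsilon$ nor the gaps nor the horizon, has the regret of an unstructured bandit stopped at an explicit effective horizon. A minimax lower bound matches up to a universal constant for every number of arms and every vector of gaps between $\varepsilon$ and the noise level.

## 1 Introduction

In a structured bandit the mean of arm $i\in\{1,\dots,K\}$ is $\mu_i(\theta^*)$, where the functions $\mu_i:\Theta\to\mathbb R$ are known and $\theta^*\in\Theta$ is not. Samples from the best arm $i^*$ may then be enough to rule out every other arm. Lattimore and Munos [12] express this by the condition
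$$
(\forall\theta\in\Theta)\qquad |\mu_{i^*}(\theta)-\mu_{i^*}(\theta^*)|<\varepsilon\implies \mu_{i^*}(\theta)>\mu_i(\theta)\ \text{ for all } i\ne i^*. \tag{1}
$$
For unit noise and gaps $\Delta_i\le1$, their main theorem gives a horizon-free regret bound whose leading term has order
$$
\sum_{i\neq i^*}\frac1{\Delta_i}\log\frac{K}{\min\{\varepsilon,\Delta_{\min}\}^2}.
$$
They ask whether the logarithm can be brought down to roughly $\log(\Delta_i/\varepsilon)$.

For an example, suppose that exactly one of $K$ products is profitable. Its unknown mean profit is $\varepsilon$, and each of the others earns $\Delta\in[\varepsilon,1]$ less. We show that the minimax regret has order
$$
\frac K\Delta\log\Big(e+\frac{\Delta^2}{K\varepsilon^2}\Big).
$$
Thus the gap belongs inside the logarithm, and the number of arms belongs in its denominator.

Our main result (Theorem 1) gives such a bound for every structure and every vector of gaps, and in particular answers the question above. Theorem 7 is the matching lower bound. A variant of the algorithm also exploits information that the best arm carries about each individual competitor (Theorem 3).

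The strongest earlier result we know under (1) for arbitrary $\Theta$ is by Tirinzoni, Lazaric and Restelli [14]. They replace the gaps by larger structural gaps but keep the factor $\log(K/\varepsilon^2)$, and their lower bound concerns a restricted class of policies. Theorem 3 sharpens their upper bound. Jun and Zhang [8] obtain bounded regret for finite $\Theta$. When the optimal mean and a lower bound $\varepsilon$ on the gaps are both known, Bubeck and Liu [3] prove a bound of order $\sum_i\log(e\Delta_i/\varepsilon)/\Delta_i$, improving on Bubeck, Perchet and Rigollet [4]. We need neither piece of knowledge. Our effective horizon is a relative of the gap-entropy complexity of best-arm identification [5], for which the main conjecture was recently proved [1, 15]. We do not use those results, but Lemma 8 adapts the counting idea in the lower bound of [5].

## 2 Notation

**General.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Let $\log_+u=\max\{0,\log u\}$. Sums over $m$ or $k$ run over $\{1,2,4,\dots\}$. For $y,u>0$ and $a\in\{1/2,1\}$,
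$$
\sum_m m^a\min\{1,(my^2)^{-2}\}\lesssim y^{-2a},\qquad \sum_{i=1}^\infty\log_+(u/i)\le u. \tag{2}
$$
The first bound also applies to $\sum_m m^ae^{-cmy^2}$ for a universal $c>0$.

**Bandits.** There are $K\ge2$ arms and $\Theta$ is an arbitrary set. The rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ have mean $\mu_i=\mu_i(\theta^*)$. All rewards are independent and $\sigma$-subgaussian, with $\sigma$ known. In the analysis the arms are labelled so that the gaps $\Delta_i=\mu_1-\mu_i$ satisfy $0=\Delta_1\le\dots\le\Delta_K$. Let $A'=\{i:\Delta_i>0\}$, let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds, and put
$$
R_n=\sum_i\Delta_iT_i(n),\qquad S=\sum_{i\in A'}\frac{\sigma^2}{\Delta_i}.
$$
A centred 1-subgaussian variable $Z$ satisfies $\mathbb P\{\pm Z\ge z\}\le e^{-z^2/2}$ for $z\ge0$, and $\mathbb Ee^{Z^2/4}\le\sqrt2$.

**Margin and effective horizon.** Define
$$
B_i=\Big\{\mu_i(\theta):\theta\in\Theta,\ \mu_i(\theta)\le\max_{j\ne i}\mu_j(\theta)\Big\},\qquad \varepsilon=\min\{\sigma,\operatorname{dist}(\mu_1,B_1)\},
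$$
where the distance to the empty set is infinite. The *margin* $\varepsilon$ is the largest number in $[0,\sigma]$ for which (1) holds. If it is positive, then the best arm is unique and we set
$$
D_i=\max\{\Delta_i,\varepsilon\},\quad h_i=1+\frac{\sigma^2}{D_i^2},\quad H=\sum_{i=1}^Kh_i,\quad n^*=\sum_{i=1}^Kh_i\log\frac{eH}{i\,h_i}. \tag{3}
$$
We call $n^*$ the *effective horizon*. By Lemma 9, $H\le n^*\le H(1+\log\log(eK))$. If $\varepsilon=0$, we set $n^*=\infty$.

## 3 Ranked UCB

Each arm is played in batches of sizes $1,2,4,\dots$. Batch $(i,m)$ consists of the rewards $X_{i,m},\dots,X_{i,2m-1}$, and its average is $\hat\mu_{i,m}$. The batch is *conclusive* if $\operatorname{dist}(\hat\mu_{i,m},B_i)>3\sigma/\sqrt m$. The algorithm stays with an arm for as long as its batches are conclusive.

> **Algorithm 1**
>
> **Run($i$):** repeat the following until a batch is inconclusive. Set $m_i\leftarrow\max\{1,2m_i\}$, play batch $(i,m_i)$, and set $r_i\leftarrow|\{j:m_j\ge m_i\}|$.
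>
> 1. Set every $m_i\leftarrow0$ and call Run($1$), ..., Run($K$).
> 2. Let $t$ be the number of pulls so far. *Select* an arm $i$ maximising
> $$U_i=\hat\mu_{i,m_i}+15\sigma\sqrt{\frac1{m_i}\log\frac{et}{r_im_i}}.$$
> 3. Call Run($i$) and return to step 2.

The *rank* $r_i$ records that arm $i$ was the $r_i$th arm to play a batch of size $m_i$. In particular $t\ge r_im_i$.

**Remark.** Confidence levels that shrink with the number of competing arms go back to MOSS [2] and to Lattimore's optimally confident indices [10, 11]. Here the number of competitors is measured by order of arrival. Playing an arm until its optimality becomes doubtful is used for one two-armed example in the appendix of [12].

Algorithm 1 uses the structure only through the sets $B_i$. The following variant uses more. Let $\Theta_i$ be the set of parameters for which arm $i$ is optimal, and delete beforehand any arm with $\Theta_i=\emptyset$.

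> **Algorithm 2.** Proceed as in Algorithm 1, but in step 2 select an arm minimising
> $$P_i=\max_{m\le m_i}m\Big(1+\frac{e^{d_{i,m}^2/8}}K\Big),\qquad d_{i,m}=\frac{\sqrt m}\sigma\inf_{\theta\in\Theta_i}\ \max_{j:\,m_j\ge m}|\mu_j(\theta)-\hat\mu_{j,m}|.$$

This index combines a sample size with the evidence against an arm, in the manner of IMED [7].

## 4 Theorems

**Theorem 1.** *For every structured bandit, every $\theta^*\in\Theta$, every $n\ge 1$ and every $x>0$, Algorithm 1 satisfies*
$$
\mathbb ER_n\lesssim x\min\{n,n^*\}+\sum_{i:\Delta_i>x}\Big(\Delta_i+\frac{\sigma^2}{\Delta_i}\log\frac{e\Delta_i}x\Big).
$$

Two choices of $x$ give explicit bounds.

**Corollary 2.** *Algorithm 1 satisfies*
$$
\mathbb ER_n\lesssim\sum_{i\in A'}\Big(\Delta_i+\frac{\sigma^2}{\Delta_i}\log\Big(e+\frac{\min\{n,n^*\}\,\Delta_i}S\Big)\Big). \tag{4}
$$
*If $\varepsilon>0$, then also*
$$
\mathbb ER_n\lesssim\sum_{i\in A'}\Big(\Delta_i+\frac{\sigma^2}{D_i}\log\frac{eD_i}\varepsilon\Big)\le\sum_{i\in A'}\Delta_i+\frac{K\sigma^2}\varepsilon. \tag{5}
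$$

Bound (4) is the one matched in Section 6. It also shows that the algorithm keeps logarithmic regret when (1) fails. Bound (5) answers the question in [12], without the extra $\log\log(1/\varepsilon)$ factor allowed there.

Theorem 1 has two ingredients. The index alone gives the bound with the expected time of the last selection as the horizon. The rule for staying with an arm makes this expected time $O(n^*)$.

For the second theorem, define the structural gap of $i\in A'$ by
$$
\Gamma_i=\inf_{\theta\in\Theta_i}\max\{|\mu_1(\theta)-\mu_1|,\ |\mu_i(\theta)-\mu_i|\}\ \ge\ \max\{\varepsilon,\Delta_i/2\}.
$$

**Theorem 3.** *For every $\theta^*\in\Theta$, every $n\ge1$ and every $i\in A'$, Algorithm 2 satisfies*
$$
\mathbb ET_i(n)\lesssim1+\frac{\sigma^2}{\Gamma_i^2}\log\Big(K+K\Gamma_i^2\min\Big\{\frac n{\sigma^2},\frac1{\varepsilon^2}\Big\}\Big).
$$

For rewards in $[0,1]$, the constant-regret bound of [14] has order $K+\sum_i\Delta_i\Gamma_i^{-2}\log(K/\varepsilon^2)$. Theorem 3 inserts the factor $\Gamma_i^2\le1$ into each logarithm. When the structure is invariant under permutations of the arms, $\Gamma_i\asymp\Delta_i$, so structural gaps bring no gain in order.

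Here are some examples with $\sigma=1$.

**(a)** Let $\Theta=[-1,1]$, with means $\theta$ and $-\theta$. Then (5) gives regret $O(1/|\theta^*|)$. This removes the factor $\log(1/|\theta^*|)$ from the upper bound in [12] and matches the lower bound proved there.

**(b)** Let $\Theta=[-1,1]$, with means $0$ and $\theta$. The regret is $O(1/\theta^*)$ for $\theta^*>0$ and $O(\log(e+n\theta^{*2})/|\theta^*|)$ for $\theta^*<0$.

**(c)** Suppose all suboptimal arms have gap $\Delta\in[\varepsilon,1]$. Then $n^*\asymp\varepsilon^{-2}+K\Delta^{-2}$ by Lemma 9, and (4) is the bound in the introduction. For $\Delta=1$ and $\varepsilon=K^{-1/2}$ the regret is $O(K)$. On the product example, the bounds of [12, 14], and even (5), are at least of order $K\log K$.

## 5 Proof of Theorems 1 and 3

By rescaling we take $\sigma=1$. The variables $Z_{i,m}=\sqrt m(\hat\mu_{i,m}-\mu_i)$ are defined whether or not the batch is played. They are independent and 1-subgaussian.

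Fix $n$. We count only batches that begin within the first $n$ rounds, and we count each in full. A selection of arm $i$ has *level* $m$ if $m_i=m$ at that moment, and it *triggers* the batch $(i,2m)$. We use the following quantities.

- $N_i$ is the total size of the batches of arm $i$, and $N=\sum_{i\in A'}N_i$.
- $Q_i$ is the total size of the batches of arm $i$ triggered by selections.
- $\tau$ is the number of pulls before the last selection, or $0$ if there is none.
- $\bar m$ is the supremum of all $m$ for which batch $(1,m)$, played or not, is inconclusive, or $0$ if there is none.

A batch that begins after $t$ pulls has size at most $t+1$. Hence $T_i(n)\le N_i$, $N\le2n$ and $\tau\le n$. At every selection, the latest batch of every arm is inconclusive.

**Lemma 4.** *For either algorithm, $\mathbb EN_i\le2+2\mathbb EQ_i$ for all $i\in A'$, and $\mathbb P\{\bar m\ge m\}\lesssim e^{-m\varepsilon^2/8}$.*

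*Proof.* If $i\in A'$, then $\mu_i\in B_i$, so a conclusive batch has $|Z_{i,m}|>3$. This event has probability less than $1/4$ and is independent of whether the batch is counted. The next batch is twice as large, so the successors of conclusive batches have expected total size at most $\mathbb EN_i/2$. Therefore $\mathbb EN_i\le1+\mathbb EQ_i+\mathbb EN_i/2$.

The second claim is trivial if $m\varepsilon^2<36$. Otherwise an inconclusive batch $(1,k)$ with $k\ge m$ has $|Z_{1,k}|\ge\varepsilon\sqrt k-3\ge\varepsilon\sqrt k/2$. A union bound over $k$ completes the proof. ∎

The next lemma concerns Algorithm 1. We apply it with $p=0$ to control time and with $p=1$ to control regret.

**Lemma 5.** *Let $F$ and $G$ be disjoint nonempty sets of arms. Suppose that $v\in\mathbb R$ and $g_i>0$ satisfy $\mu_i\le v-g_i$ for $i\in F$, and that every inconclusive batch $(j,m)$ with $j\in G$ satisfies*
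$$
\hat\mu_{j,m}\ge v-(2|Z_{j,m}|+3)/\sqrt m. \tag{6}
$$
*Call a selection of $i\in F$ at level $m$, made after $t$ pulls, **early** if $r_im\le et\exp(-mg_i^2/3600)$. Let $Q_i'$ be the total size triggered by the selections of $i$ that are not early. Then:*

1. *For $y>0$, there are at most $(e\tau/m)\exp(-my^2/3600)$ early selections at level $m$ of arms with $g_i\ge y$.*
2. *For $p\in\{0,1\}$ and a universal constant $C$,*
$$
\sum_{i\in F}g_i^p\,\mathbb EQ_i'\le C\sum_{i\in F}g_i^{p-2}+\frac1{16}\sum_{j\notin G}\mathbb E\big[N_j^{1-p/2}\big].
$$

*Proof.* Selections at the same level have distinct ranks, which proves part 1.

At a selection that is not early, the exploration bonus is less than $g_i/4$. So either $Z_{i,m}\ge\sqrt m\,g_i/4$, or $U_i<v-g_i/2$. By (2), selections of the first kind contribute at most $\sum_m2me^{-mg_i^2/32}\lesssim g_i^{-2}$ to $\mathbb EQ_i'$. Call selections of the second kind *low*.

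For each size $k$, consider the first batch of that size played by any arm in $G$. Let $\rho_k$ be its rank, let $Z$ be its standardised error, and put $W_k=2|Z|+3$. Set $\rho_k=W_k=0$ if no such batch is counted. Given the history at the start of this batch, $\rho_k$ is determined and $Z$ is 1-subgaussian.

Attach a low selection to the current value of $k=\max_{j\in G}m_j$. The first arm of $G$ to reach size $k$ is still at that size, its latest batch is inconclusive, and its index is at most $U_i$. By (6),
$$
W_k>\frac{\sqrt k\,g_i}2+15\sqrt{\log\frac{et}{\rho_kk}}.
$$
Since $t\ge\rho_kk$, it follows that
$$
W_k>15,\qquad g_i<2W_k/\sqrt k,\qquad et<\rho_kk\,e^{W_k^2/225}.
$$
If the last low selection attached to $k$ is made after $t$ pulls, its batch has size $T_i(t)+1\le t$. All low selections attached to $k$ therefore trigger at most $2t$ pulls. Put $g=\min_{i\in F}g_i$. Their contribution to $\sum_ig_i^pQ_i'$ is at most
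$$
\rho_kk^{1-p/2}\,Y_k\,\mathbf 1\{W_k>\sqrt k\,g/2\},\qquad\text{where } Y_k=2W_ke^{W_k^2/225}\mathbf 1\{W_k>15\}. \tag{7}
$$

On $\{W_k>15\}$ we have $|Z|>6$ and $W_k\le5|Z|/2$, so
$$
Y_k\le5|Z|e^{Z^2/36}\,\mathbf 1\{|Z|>6\}\le30e^{-8}e^{Z^2/4}.
$$
Thus the conditional expectation of $Y_k$ is at most $30\sqrt2e^{-8}<1/64$. In the same way, that of $Y_kW_k^4$ is at most a universal constant.

Use $\rho_k\le1+(\rho_k-1)_+$ in (7) and sum over $k$. By Markov's inequality and (2), the first part has expectation
$$
\lesssim\sum_kk^{1-p/2}\min\{1,(kg^2)^{-2}\}\lesssim g^{p-2}.
$$
The second part has expectation at most
$$
\frac1{64}\,\mathbb E\sum_k(\rho_k-1)_+k^{1-p/2}\overset{(a)}\le\frac1{64}\sum_{j\notin G}\mathbb E\sum_{k\le N_j}k^{1-p/2}\overset{(b)}\le\frac1{16}\sum_{j\notin G}\mathbb E\big[N_j^{1-p/2}\big].
$$
Here (a) holds because all earlier batches of size $k$ belong to arms outside $G$, and (b) sums a geometric series. ∎

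**Lemma 6.** *For Algorithm 1, $\mathbb EN+\mathbb E\tau\lesssim\min\{n,n^*\}$.*

*Proof.* Only the bound by $n^*$ for $\varepsilon>0$ remains. We have $\tau\le N+2\bar m$, and $\mathbb E\bar m\lesssim\varepsilon^{-2}\le n^*$ by Lemma 4.

Apply Lemma 5 with $G=\{1\}$, $F=A'$, $v=\mu_1+\varepsilon$ and $g_i=D_i$. An inconclusive batch $(1,m)$ has $\varepsilon\le(|Z_{1,m}|+3)/\sqrt m$, so (6) holds.

Let $L_i=\log(64eH/(ih_i))\ge1$. The early selections with $m\le7200h_iL_i$ trigger $\lesssim\sum_ih_iL_i\lesssim n^*$ pulls. Consider the other early selections at a level $m$, if there are any. Let $j$ be the smallest label among their arms, and put $s=m/7200>h_jL_j$. The number of pulls they trigger is
$$
\overset{(a)}\le2e\tau\,e^{-2s/h_j}\overset{(b)}\le2e\tau\,e^{-L_j}\frac{h_j}s=\frac\tau{32H}\cdot\frac{jh_j^2}s\overset{(c)}\le\frac\tau{32H}\sum_{i=1}^K\min\Big\{s,\frac{h_i^2}s\Big\}.
$$
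Here (a) is part 1 of Lemma 5 with $y=D_j\ge h_j^{-1/2}$. Step (b) uses $s/h_j>L_j$ and $e^{-u}\le1/u$. Step (c) uses $h_j\le s$, and $h_j\le h_i$ for $i\le j$.

As $s$ runs through a geometric progression of ratio two, $\min\{s,h_i^2/s\}$ sums to at most $4h_i$. These selections therefore trigger at most $\tau/8$ pulls over all levels. Lemma 4 and part 2 of Lemma 5 with $p=0$ now give
$$
\mathbb EN\le Cn^*+\tfrac18\mathbb EN+\tfrac14\mathbb E\tau\le C'n^*+\tfrac38\mathbb EN.
$$
Since $N\le2n$, we may rearrange to obtain the claim. ∎

*Proof of Theorem 1.* Let $\Phi$ be the right-hand side of the claimed bound, and put $G=\{i:\Delta_i\le x\}$ and $F=\{i:\Delta_i>2x\}$. By Lemma 6, the arms outside $F$ contribute at most $2x\,\mathbb EN\lesssim\Phi$ to $\sum_i\Delta_i\mathbb EN_i$. We may therefore assume $F\ne\emptyset$. Lemma 5 applies with $v=\mu_1-x$ and $g_i=\Delta_i/2>x$.

We bound the contribution of early selections to $\sum_{i\in F}g_iQ_i$. Those with $m\le14400g_i^{-2}\log(eg_i/x)$ contribute $\lesssim\Phi$. Consider the others at a level $m$, and let $y$ be the smallest of their values $g_i$. Then $y>x$ and $my^2>14400\log(ey/x)\ge1$, so
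$$
e^{-my^2/7200}\le(x/y)^2\le\min\{1,mx^2\}.
$$
Write $g_i=\int_0^\infty\mathbf 1\{g_i\ge z\}\,dz$ and use part 1 of Lemma 5. The contribution at this level is at most
$$
2e\tau\int_0^\infty e^{-m\max\{y,z\}^2/3600}dz\le2e\tau\,e^{-my^2/7200}\int_0^\infty e^{-mz^2/7200}dz\lesssim\frac{\tau\min\{1,mx^2\}}{\sqrt m}.
$$
The sum over $m$ is $\lesssim x\tau$, which has expectation $\lesssim\Phi$ by Lemma 6.

By Lemma 4, $\Delta_i\mathbb EN_i\le2\Delta_i+4g_i\mathbb EQ_i$ for $i\in F$. Part 2 of Lemma 5 with $p=1$ then gives
$$
\sum_i\Delta_i\mathbb EN_i\le C\Phi+\frac14\sum_{j\notin G}\mathbb E\sqrt{N_j}\le C\Phi+\frac18\sum_{j\notin G}\Big(\frac1{\Delta_j}+\Delta_j\mathbb EN_j\Big).
$$
Since $\sum_{j\notin G}1/\Delta_j\le\Phi$, rearranging proves the theorem. ∎

*Proof of Corollary 2.* For (4), assume $A'\neq\emptyset$, take $x=S/\min\{n,n^*\}$, and use $\log(eu)\le2\log(e+u)$.

For (5), take $x=\varepsilon^2/D_2$. Every arm with $\Delta_i>x$ has $\Delta_i=D_i$ and $\Delta_i/x\le(D_i/\varepsilon)^2$. By Lemma 9 and $\varepsilon\le1$,
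$$
xn^*\lesssim\frac\varepsilon{D_2}\Big(\frac1\varepsilon+\sum_{i\ge2}\Big(1+\frac1{D_i}\Big)\Big)\lesssim\sum_{i\ge2}\Big(\Delta_i+\frac1{D_i}\Big),
$$
where the last step uses $1\le\Delta_i+1/D_i$. The second inequality in (5) is $\log(eu)\le u$. ∎

*Proof of Theorem 3.* Fix $i\in A'$. Put $\bar Z_m=\max_j|Z_{j,m}|$ and $Y_m=1+K^{-1}e^{\bar Z_m^2/8}$. Then $\mathbb EY_m^2\le2+2\sqrt2/K\le4$. Call $m$ *clean* if $\bar Z_m<\sqrt m\,\Gamma_i/2$, and define
$$
V=\sum_{m\le\min\{n,\bar m\}}mY_m,\qquad V'=\sum_{m\text{ not clean}}mY_m.
$$
The Cauchy–Schwarz inequality, Lemma 4 and (2) give
$$
\mathbb EV\lesssim\min\{n,\varepsilon^{-2}\},\qquad\mathbb EV'\le2\sum_mm\min\big\{1,\sqrt{2K}e^{-m\Gamma_i^2/16}\big\}\lesssim\frac{\log K}{\Gamma_i^2}.
$$
Since $\theta^*\in\Theta_1$, we always have $d_{1,m}\le\bar Z_m$. If $m\le\min\{m_1,m_i\}$ is clean, then
$$
d_{i,m}\ge\sqrt m\,\Gamma_i-\bar Z_m>\sqrt m\,\Gamma_i/2>d_{1,m}. \tag{8}
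$$

Suppose arm $i$ is selected, and let $m\le m_1$ attain the maximum in $P_1$. Then $m_i\le P_i\le P_1\le mY_m\le V$. There are three cases.

- If $m\le m_i$, then $m$ is not clean, since otherwise (8) would give $P_i>P_1$. Hence $m_i\le V'$.
- If $m>m_i$ and $m_i$ is not clean, then again $m_i\le V'$.
- If $m>m_i$ and $m_i$ is clean, then (8) gives $m_ie^{m_i\Gamma_i^2/32}\le KV$. Hence $m_i\le32\Gamma_i^{-2}\log(e+K\Gamma_i^2V)$.

Now $Q_i$ is at most four times the largest level at which $i$ is selected, so
$$
Q_i\le4V'+128\,\Gamma_i^{-2}\log(e+K\Gamma_i^2V).
$$
Jensen's inequality and Lemma 4 complete the proof. ∎

## 6 Lower Bounds

In this section rewards are Gaussian with unit variance. Fix numbers $0<\varepsilon\le\Delta_2\le\dots\le\Delta_K\le1$ and $\Delta_1=0$, and compute $S$ and the quantities in (3) from them. Let $\mu_i(\theta)=\theta_i$, and let $\Theta(\Delta,\varepsilon)$ consist of the vectors $\theta\in[-1,1]^K$ whose decreasing rearrangement satisfies
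$$
\theta_{(1)}\ge\varepsilon,\qquad\theta_{(2)}\le0,\qquad\theta_{(1)}-\theta_{(i)}\ge\Delta_i\quad(2\le i\le K).
$$
Every instance of this structure has margin at least $\varepsilon$ and ordered gaps at least $\Delta_i$.

**Theorem 7.** *For every $n\ge K/\varepsilon^2$,*
$$
\inf_{\text{policies}}\ \sup_{\theta\in\Theta(\Delta,\varepsilon)}\mathbb E_\theta R_n\ \asymp\ \Lambda:=\sum_{i=2}^K\frac1{\Delta_i}\log\Big(e+\frac{n^*\Delta_i}S\Big).
$$
*The infimum includes policies that know $n$, $\varepsilon$ and all $\Delta_i$. Algorithm 1 attains the upper bound.*

We use the standard change-of-measure inequality [9, Lemma 1]. For a bounded stopping time $\nu$ and an event $E$ determined by the history up to $\nu$,
$$
\sum_j\frac{(\theta_j-\theta_j')^2}2\,\mathbb E_\theta T_j(\nu)\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2. \tag{9}
$$
Call a policy *symmetric* if it begins by relabelling the arms uniformly at random. Since $\Theta(\Delta,\varepsilon)$ is invariant under permutations, making a policy symmetric does not increase its worst-case regret. We first show that a symmetric policy can need order $n^*$ rounds to collect $\varepsilon^{-2}$ samples of the best arm.

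**Lemma 8.** *Let $1\le n_0\le2^{-15}n^*$ be an integer. For every symmetric policy there is $\theta\in\Theta(\Delta,\varepsilon)$ with $\theta_1=\varepsilon$, with $\theta_i=\varepsilon-\Delta_i$ for all even $i$, and with $\mathbb P_\theta\{T_1(n_0)<\varepsilon^{-2}\}\ge1/4$.*

*Proof.* **Step 1: A random instance.** Put $D_\ell=1$ for $\ell>K$. Give each even arm $j$ the label $j$, and give each odd arm $j\ge3$ an independent uniform label in $\{1,\dots,16K\}$. An arm with label $\ell$ has mean $\varepsilon-D_\ell$. Let $\mathbb P^y$ be the joint law of the labels and the history when arm 1 has mean $\varepsilon-y$. The policy can be run on these mean vectors even when they lie outside the structure.

Write $T=T_1(n_0)$. If arm 1 also receives a uniform label, the $\lceil K/2\rceil$ odd arms are exchangeable, and $T$ has expectation at most $2n_0/K$. Hence
$$
\sum_{i=1}^K\frac{L_i}{D_i^2}\le32n_0,\qquad\text{where }L_i=D_i^2\,\mathbb E^{D_i}T. \tag{10}
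$$

**Step 2: A constraint on the $L_i$.** Suppose for a contradiction that $\mathbb P^0\{T\ge\varepsilon^{-2}\}\ge1/2$. The event $\{D_i^2T\ge1/4\}$ then has $\mathbb P^0$-probability at least $1/2$. It depends on fewer than $1/(4D_i^2)$ rewards of arm 1, together with variables whose law does not depend on $y$. By Pinsker's inequality its $\mathbb P^{D_i}$-probability is at least $1/4$. Thus $L_i\ge1/16$, and by Markov's inequality the event
$$
E_i=\{1/4\le D_i^2T\le8L_i\}
$$
has $\mathbb P^{D_i}(E_i)\ge1/8$. The relative entropy of $\mathbb P^{D_i}$ with respect to $\mathbb P^0$ is $L_i/2$. As in (9), this gives $\mathbb P^0(E_i)\ge2^{-8}e^{-4L_i}$.

Divide $\{1,\dots,K\}$ into blocks according to $\lfloor\log_2D_i\rfloor$, and let $b_i$ be the size of the block containing $i$. On $E_i$ we have $e^{-L_i}\le1/L_i\le8/(D_i^2T)\le32$. Summing block by block,
$$
\sum_i\frac{e^{-L_i}}{b_i}\mathbf 1_{E_i}\le32\Big(1+1+\frac14+\frac1{16}+\cdots\Big)\le2^7.
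$$
Taking expectations under $\mathbb P^0$ yields $\sum_ie^{-5L_i}/b_i\le2^{15}$.

**Step 3: The contradiction.** Jensen's inequality with weights $h_i/H$ gives
$$
\sum_ih_i\log\frac H{b_ih_i}\le11H+5\sum_ih_iL_i.
$$
Within a block the $h_i$ differ by a factor of at most four, so (2) gives $\sum_ih_i\log(b_i/i)\le4H$. Therefore
$$
n^*\le16H+5\sum_ih_iL_i\overset{(a)}\le261\sum_ih_iL_i\overset{(b)}\le261\cdot64\,n_0<2^{15}n_0.
$$
Here (a) uses $L_i\ge1/16$, and (b) uses $h_i\le2/D_i^2$ and (10). This contradicts the choice of $n_0$, so $\mathbb P^0\{T<\varepsilon^{-2}\}>1/2$.

**Step 4: Returning to the structure.** Under $\mathbb P^0$ the mean vector lies in $\Theta(\Delta,\varepsilon)$ provided that, for every $j\le K$, at most $j-1$ of the arms $2,\dots,K$ have label at most $j$. The even arms account for $\lfloor j/2\rfloor$ of these. Failure therefore requires, for some $a\ge1$, at least $a$ random labels of value at most $2a$. This has probability at most
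$$
\sum_{a\ge1}\Big(\frac{eK}{2a}\Big)^a\Big(\frac{2a}{16K}\Big)^a=\sum_{a\ge1}\Big(\frac e{16}\Big)^a<\frac14.
$$
So with probability more than $1/4$ the mean vector lies in the structure and $T<\varepsilon^{-2}$. Some realisation of the labels gives the required $\theta$. ∎

*Proof of Theorem 7.* We use twice that $y\mapsto y^{-1}\log(e+ay)$ is decreasing for every $a>0$.

**Step 1: The upper bound.** An instance in $\Theta(\Delta,\varepsilon)$ has ordered gaps in $[\Delta_i,2]$, and by Lemma 9 its effective horizon is at most $n^*$. Theorem 1 with $x=S/n^*$ gives regret $\lesssim S+K+\Lambda$. This is $\lesssim\Lambda$, since $K-1\le S\le\Lambda$.

**Step 2: A baseline.** Fix a symmetric policy and let $M$ be its worst-case regret. We show that $M\ge S/32$ by a swapping argument of the kind used in [6, 13].

Take $\theta=(\varepsilon-\Delta_j)_{j\le K}$, fix $i\ge2$, and let $s=\lceil1/(8\Delta_i^2)\rceil\le\varepsilon^{-2}$. If $\mathbb P_\theta\{T_1(n)<s\}\ge1/4$, then $M\ge\varepsilon(n-s)/4\ge K/(8\varepsilon)\ge S/8$, and we are done.

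Otherwise let $E$ be the event that arm 1 reaches $s$ pulls within $n$ rounds and before arm $i$ does. Define $E'$ with the two arms exchanged, so that $\mathbb P_\theta(E)+\mathbb P_\theta(E')\ge3/4$. By symmetry, $\mathbb P_\theta(E')$ is the probability of $E$ when the two means are swapped. The event $E$ depends on only $s-1$ rewards of each of these arms, for which the swap has relative entropy $(s-1)\Delta_i^2\le1/8$. Pinsker's inequality gives $\mathbb P_\theta(E)\le\mathbb P_\theta(E')+1/4$. Hence $\mathbb P_\theta(E')\ge1/4$ and $\mathbb E_\theta T_i(n)\ge1/(32\Delta_i^2)$. Multiplying by $\Delta_i$ and summing gives $M\ge S/32$.

**Step 3: The logarithm.** Let $n_0=\lfloor2^{-15}n^*\rfloor$. If $n_0=0$, then $\Lambda\lesssim S\lesssim M$. Otherwise $n_0\asymp n^*$, and $n_0\le n$ because $n^*\le6K/\varepsilon^2$ by Lemma 9. Take $\theta$ from Lemma 8. We claim that for every even $i$,
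$$
\log_+\frac{n_0\Delta_i}{2M}\le14+16\Delta_i^2\,\mathbb E_\theta T_i(n). \tag{11}
$$
If $\mathbb P_\theta\{T_i(n_0)>n_0/2\}\ge1/8$, then $M\ge n_0\Delta_i/16$ and (11) holds. Otherwise the event
$$
E=\{T_1(n_0)<\varepsilon^{-2},\ T_i(n_0)\le n_0/2\}
$$
has $\mathbb P_\theta(E)\ge1/8$.

Obtain $\theta'$ from $\theta$ by setting $\theta_1'=0$ and $\theta_i'=\Delta_i$. Arm 1 takes over the former gap of arm $i$, and the gaps of the remaining arms do not decrease. Thus $\theta'\in\Theta(\Delta,\varepsilon)$. Under $\theta'$ every pull of an arm other than $i$ costs at least $\Delta_i$, so $\mathbb P_{\theta'}(E)\le2M/(n_0\Delta_i)$.

Apply (9), stopping at round $n_0$ or at pull number $\lceil\varepsilon^{-2}\rceil$ of arm 1, whichever comes first. The left-hand side is at most $1+2\Delta_i^2\mathbb E_\theta T_i(n)$, and (11) follows.

Divide (11) by $\Delta_i$ and sum over even $i$. In the sum below each odd term is at most the preceding even term, so
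$$
\sum_{i=2}^K\frac1{\Delta_i}\log\Big(e+\frac{n^*\Delta_i}M\Big)\lesssim S+M\lesssim M.
$$
Replacing $M$ by $S$ inside the logarithms increases the left-hand side by at most $S\log_+(M/S)\le M$. Hence $\Lambda\lesssim M$. ∎

## 7 Conclusion

The lower bound is a minimax statement for gaps between $\varepsilon$ and $\sigma$. Particular structures can be easier, as Theorem 3 shows, and we do not claim optimality at each individual instance. Theorems 1 and 3 use different indices, and we do not know whether one algorithm achieves both bounds. The constants are large and have not been optimised. It would be interesting to find the sharp leading constant, and to remove $K$ from the logarithm in Theorem 3.

## A Technical Lemma

**Lemma 9.** *Let $h_1\ge\dots\ge h_K>0$, and define $H$ and $n^*$ as in (3).*

1. *$H\le n^*\le H(1+\log\log(eK))$.*
2. *$n^*\le3\sqrt{h_1}\sum_i\sqrt{h_i}$.*
3. *If $h_2=\dots=h_K$, then $n^*\le3H$.*
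4. *On non-increasing sequences, $n^*$ is monotone in the coordinatewise order.*

*Proof.* The lower bound in part 1 follows from $ih_i\le H$. For the upper bound, Jensen's inequality gives
$$
\sum_i\frac{h_i}H\log\frac H{ih_i}\le\log\sum_{i\le K}\frac1i\le\log\log(eK).
$$

For part 2, write
$$
n^*=H+\sum_ih_i\log\frac{h_1}{h_i}+\sum_ih_i\log\frac H{ih_1}.
$$
The last sum is at most $H$ by (2). Both $H$ and the middle sum are at most $\sum_i\sqrt{h_1h_i}$, the latter because $\log u\le\sqrt u$.

For part 3, the term $i=1$ of $n^*$ is at most $H$. By (2), the other terms sum to at most $\sum_{i\ge2}h_2(1+\log_+(H/(ih_2)))\le2H$.

For part 4, $\partial n^*/\partial h_i=\log(eH/(ih_i))\ge1$ throughout the convex set of positive non-increasing sequences. Integrating along the segment between two such sequences proves the claim. ∎
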